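# A Zero–One–Infinity Law for Closed-Form Variational Representations of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational representation of an $f$-divergence becomes tighter when its objective functional is maximized over a family of transformations of the test function. In a few cases this maximization can be carried out explicitly, giving the Donsker–Varadhan formula, its Rényi analogue and the Hammersley–Chapman–Robbins bound. We determine how far this can go. We say that an objective has a closed form if it can be computed exactly from finitely many expectations, each of which may depend on the values of the previous ones. For every real-analytic $f$ with $f''>0$, the largest number of parameters of an analytic family that can be eliminated in closed form is zero, one or infinity. It is infinite if the graph of $f^*$ is a polynomial curve, one if the graph is parameterized by exponential polynomials but not by polynomials, and zero otherwise. In the second case the family is unique. Thus Donsker–Varadhan is the only closed-form tightening of the Kullback–Leibler divergence, the Hellinger divergence also has exactly one, and the Jensen–Shannon divergence has none. We obtain related restrictions on the maximizers of arbitrary closed-form lower bounds.

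## I. Introduction

A variational representation expresses a divergence as the maximum of an objective functional over test functions. Since the objective is built from expectations, such formulas underlie sample-based divergence estimation [2], neural estimation of mutual information [3] and adversarial training [4]. One divergence has many representations, and some are tighter than others [5], [6].

Birrell, Katsoulakis and Pantazis [1] gave a general way to produce tighter ones: maximize the Legendre transform objective over a family of transformations of the test function. In three cases they eliminated the transformation analytically. Shifts for the Kullback–Leibler (KL) divergence give the Donsker–Varadhan (DV) formula. Scalings for the $\alpha$-divergences give a Rényi version of it. Affine maps for $\chi^2$ give the Hammersley–Chapman–Robbins bound. For affine maps with KL, and for scalings combined with powers, they remark without proof that no analytic evaluation is available.

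We ask whether any other family of transformations could have done better. For instance, is there a two-parameter extension of the DV formula, or an analogue of it for the Jensen–Shannon divergence?

The closest earlier work constructs formulas or numerical substitutes. Terjék [7] notes that the optimization over shifts usually lacks a closed form and solves it by Newton's method. Least-squares formulas with many parameters exist for $\chi^2$ and its weighted versions [8], [9]. Bach [10], [11] builds lower bounds on general $f$-divergences from finitely many moments, and determines when one of them is exact [11, Prop. 1]. We know of no result that rules out closed forms across all families of transformations.

Our main result, Theorem 1, does so, and shows that the answer depends only on the geometry of the graph of $f^*$. Its consequences include: (i) the formulas of [1] for KL and Hellinger are the only ones; (ii) Jensen–Shannon has no closed-form tightening; (iii) an $\alpha$-divergence has a multi-parameter closed form exactly when $\alpha$ is rational and lies outside $[0,1]$. Section III treats lower bounds that need not come from a family of transformations.

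The main mathematical step concerns analytic functions $u(s,x)$ such that both $u$ and $f^*(u)$ are finite sums of products $a(s)b(x)$. The case $u=s+x$ is Levi-Civita's functional equation [12]. Work on entrywise rank preservers, such as [13], imposes a condition on a whole class of low-rank matrices, whereas we have a single unknown $u$. We use derivations in the manner of Ax [14] to obtain a closure condition of the kind that produces groups in web geometry [15]. A resisting oracle [16] then handles adaptively chosen expectations.

## II. Closed-Form Tightenings of $f$-Divergences

### Background

Let $f:\mathbb R\to(-\infty,\infty]$ be convex and lower semicontinuous with $f(1)=0$. Throughout, $f$ is real analytic on $(0,\infty)$ with $f''>0$ there. Put

$$J=f'((0,\infty)),\qquad x_*=f'(1),\qquad g=f^*|_J .$$

Then $g$ is real analytic, $g'=(f')^{-1}$ and $g''>0$. The divergence $D_f(Q\|P)=E_P[f(dQ/dP)]$ is the supremum of $E_Q[\phi]-E_P[f^*(\phi)]$, with optimizer $\phi^*=f'(dQ/dP)$.

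Fix a compact interval $I\subset J$ with $x_*$ in its interior, and consider test functions with values in $I$. This restriction only strengthens our negative results. For a family $\mathcal T$ of bounded Borel maps $I\to\mathbb R$ containing the identity, the tightened objective of [1] is

$$H_{\mathcal T}[\phi]=\sup_{T\in\mathcal T}\big\{E_Q[T(\phi)]-E_P[f^*(T(\phi))]\big\}\le D_f(Q\|P).\tag{1}$$

**Definition 1.** An objective $H$ has a *closed form* if a deterministic procedure computes it, for every input $(\phi,Q,P)$, from the answers to finitely many queries

$$E_Q[a(\phi)]-E_P[b(\phi)],\qquad a,b:I\to\mathbb R\ \text{ bounded and Borel}.$$

Each query, the decision to stop, and the output may depend arbitrarily on the earlier answers. The closed form is *one-pass* if the queries are fixed in advance.

This notion is deliberately generous. It includes any function of finitely many expectations, and also formulas with one expectation nested inside another.

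**Definition 2.** We call $\mathcal T$ an *analytic family of dimension* $m\ge1$ if it contains maps $T_s=u(s,\cdot)$, indexed by an open ball $S$ about $0\in\mathbb R^m$, such that:

1. $u:S\times I'\to J$ is real analytic for some open interval $I'\supset I$, and $u(0,x)=x$;
2. the functions $\partial_{s_i}u(0,\cdot)$ are linearly independent;
3. every sequence in $\mathcal T$ that converges to the identity in Lebesgue measure is eventually of the form $T_{s_n}$ with $s_n\to0$.

Condition 3 says that the $T_s$ describe all of $\mathcal T$ near the identity. The shifts, scalings, affine maps and powers of [1] are analytic families.

An *exponential polynomial* is a real linear combination of functions $t^je^{at}\cos(bt+c)$.

**Definition 3.** An *exponential coordinate* on an open interval $J_0\subset J$ is a real-analytic map $t:J_0\to\mathbb R$ such that

$$x=A(t(x)),\qquad g(x)=B(t(x))\tag{2}$$

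for some exponential polynomials $A,B$. It is a *polynomial coordinate* if $A$ and $B$ are polynomials. We say that $f$ has *polynomial type* if there is a polynomial coordinate near $x_*$. It has *exponential type* if there is an exponential coordinate near $x_*$ but no polynomial one. Otherwise it is *rigid*.

The first equation in (2) forces $t'\neq0$.

### Theoretical Results

The following theorem is proved in Section IV.

**Theorem 1.**

*(a) If $f$ has polynomial type then, for a suitable $I$ and every $m$, there is an analytic family of dimension $m$ for which $H_{\mathcal T}$ has a one-pass closed form.*

*(b) If $f$ has exponential type then, for a suitable $I$, there is such a family of dimension one. Conversely, let $I$ be arbitrary and let $\mathcal T$ be an analytic family of dimension $m$ for which $H_{\mathcal T}$ has a closed form. Then $m=1$. Moreover, there is an exponential coordinate $t$ on a neighborhood of $I$, unique up to affine maps, and a function $\tau$ such that*

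$$t(T_s(x))=t(x)+\tau(s)\qquad\text{for all }x\in I\text{ and all small }s.\tag{3}$$

*(c) If $f$ is rigid then $H_{\mathcal T}$ has no closed form, for any $I$ and any analytic family $\mathcal T$.*

We write $d(f)=\infty,1,0$ in these three cases.

(i) If $t$ is defined on all of $J$, then (3) holds for all $s\in S$ by analyticity. The family then consists of translations, although no group structure was assumed.

(ii) The negative statements use only densities bounded above and below, and test functions uniformly close to $\phi^*$.

(iii) The theorem concerns exact evaluation. It places no obstacle in the way of approximating (1) numerically.

### Consequences for Existing Variational Representations

**Corollary 1.** *The standard divergences have the following coordinates and values of $d(f)$.*

| Divergence | $f(r)$ | $A(t),\ B(t)$ | $d(f)$ |
|---|---|---|---|
| KL | $r\log r$ | $1+t,\ \ e^t$ | $1$ |
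| Reverse KL | $-\log r$ | $-e^{-t},\ \ t-1$ | $1$ |
| $\alpha\neq0,1$ | $\frac{r^\alpha-1}{\alpha(\alpha-1)}$ | $\frac{e^{(\alpha-1)t}}{\alpha-1},\ \ \frac{e^{\alpha t}}{\alpha}+\frac1{\alpha(\alpha-1)}$ | $\infty$ if $\alpha\in\mathbb Q\setminus[0,1]$, otherwise $1$ |
| Jeffreys | $(r-1)\log r$ | $1+t-e^{-t},\ \ t-1+e^t$ | $1$ |
| Perimeter | $\sqrt{1+r^2}-\sqrt2$ | $\sin t,\ \ \sqrt2-\cos t$ | $1$ |
| Le Cam | $\frac{(r-1)^2}{r+1}$ | $2t-t^2,\ \ 2t+t^2$ | $\infty$ |
| Jensen–Shannon | $r\log r-(1+r)\log\frac{1+r}2$ | none on any interval | $0$ |

*Each listed coordinate is defined on all of $J$.*

The verification is in Appendix A. We record what it says about known formulas.

1. *Donsker–Varadhan.* For KL, the translations (3) are the shifts. So DV is the only closed-form tightening. In particular, the improved DV objective of [1],
$$\sup_{\eta}\{\eta E_Q[\phi]-\log E_P[e^{\eta\phi}]\},\tag{4}$$
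has no closed form.

2. *$\alpha$-divergences.* Here the translations are the scalings. If $\alpha\in(0,1)$ or $\alpha$ is irrational, the scaling-improved formula of [1] is the only closed-form tightening. Adding a shift, a power or any other parameter destroys the closed form.

3. *Least-squares formulas.* The multi-parameter formulas for $\chi^2$ and Le Cam [1], [8], [9] belong to case (a). Theorem 1 shows that no divergence outside this case has one.

### Further Closed Forms

The unique family need not be one of those considered in [1]. Write the test function as $\phi=A(\psi)$ and maximize over $\psi\mapsto\psi+s$. For the Jeffreys divergence this gives the objective

$$2+E_Q[\psi]-E_P[\psi]-2\sqrt{E_Q[e^{-\psi}]\,E_P[e^{\psi}]},$$

with optimizer $\psi=\log(dQ/dP)$. For the perimeter divergence the translations are rotations, and maximizing over all angles gives

$$\big|E_P[e^{i\psi}]-iE_Q[e^{i\psi}]\big|-\sqrt2,$$

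with optimizer $\psi=\arctan(dQ/dP)$. All angles are allowed because $q\sin\psi+p\cos\psi\le\sqrt{p^2+q^2}$.

## III. Closed-Form Lower Bounds and their Maximizers

One could try to avoid Theorem 1 by using less regular transformations, or by seeking a closed-form bound that dominates $H_{\mathcal T}$ without being equal to it. We now address both possibilities.

Call an objective $H$ *valid* if $H[\phi]\le D_f(Q\|P)$ for all inputs. Let $\mathcal C$ be the set of continuous $T:I\to J$ whose range has $x_*$ in its interior. Let $\mathcal E(H)$ be the set of $T\in\mathcal C$ such that

$$T(\phi)=\phi^*\quad\Longrightarrow\quad H[\phi]=D_f(Q\|P).$$

If $H$ is valid and $H\ge H_{\mathcal T}$, then $\mathcal T\cap\mathcal C\subset\mathcal E(H)$.

**Theorem 2.** *Let $H$ be a valid objective with a one-pass closed form.*

*(a) If $f$ has exponential type, with an exponential coordinate $t$ on all of $J$, then $\{t\circ T:T\in\mathcal E(H)\}$ is countable modulo additive constants.*

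*(b) If no subinterval of $J$ has an exponential coordinate, then $\mathcal E(H)$ is countable.*

See Appendix B for the proof. A countable connected metric space is a point. So consider any $\mathcal T\subset\mathcal C$ that contains the identity and is connected in the uniform norm. For KL, a valid one-pass bound can dominate $H_{\mathcal T}$ only if $\mathcal T$ consists of shifts. For Jensen–Shannon, $\mathcal T$ must be the identity alone.

**Remark 1.** The proof works unchanged if $I$ is replaced by a compact connected metric space with a finite measure of full support. It therefore covers vector-valued test functions, and the moment bounds of [10], [11] with finitely many bounded features on such spaces. Continuity of $T$ cannot be dropped: for KL, shifting $\phi$ separately on each cell of a finite partition of $I$ gives a one-pass objective.

The next result allows nested formulas and holds for every $f$, including those of polynomial type.

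**Theorem 3.** *Let $H$ be a valid objective with a closed form, and let $\epsilon>0$. Then there are $\eta,\nu$ with $|\eta-1|+|\nu|<\epsilon$ and an input $(\phi,Q,P)$ such that*

$$\frac{dQ}{dP}=e^{-\nu}g'(\phi)^\eta\qquad\text{and}\qquad H[\phi]<D_f(Q\|P).$$

See Appendix C for the proof. On these inputs, the improved DV objective (4) and the scaling-power-improved $\alpha$-objective of [1] equal the divergence. Hence no valid closed form dominates either of them. In [1], (4) is approximated by one Newton step in $\eta$. Theorem 3 shows that some loss remains after any finite number of steps, and with any other finite scheme.

## IV. Proof of Theorem 1

We first classify one-parameter families of finite rank, and then reduce closed forms to such families.

A *kernel at* $x_0\in J$ is a holomorphic germ $u(s,x)$ at $(0,x_0)\in\mathbb C^2$ with $u(0,x)=x$ and

$$u=\sum_{i=1}^Na_i(s)b_i(x),\qquad g(u)=\sum_{i=1}^Nc_i(s)b_i(x)\tag{5}$$

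for some holomorphic germs $a_i,b_i,c_i$. By linear algebra, the $b_i$ may be chosen among the Taylor coefficients in $s$ of $u$ and $g(u)$. A real-analytic $u$ with $u(0,x)=x$ defines a kernel at every point whenever the functions $u(s,\cdot)$ and $g(u(s,\cdot))$ span a finite-dimensional space. Indeed, their coefficients in a basis are linear combinations of point values, and so are analytic in $s$.

Write $\mathcal M_w$ for the field of meromorphic germs in a variable $w$ at the relevant base point. For a holomorphic germ $y$ with base value in $J$, put

$$F(y)=\mathbb C\big(y,g(y),g'(y),g''(y),\dots\big).$$

We use two standard facts about an extension of fields of characteristic zero [17, Ch. VIII, §5]. A derivation over the base field can be prescribed arbitrarily on a transcendence basis, and is determined by these values. An element killed by all the derivations dual to such a basis is algebraic over the base field.

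**Lemma 1.** *Suppose $g$ is not an algebraic function. Let $y(w,\epsilon)$ be a holomorphic germ, based at $\epsilon=0$, such that $y$ and $g(y)$ are algebraic over the compositum $\mathcal M_w\mathcal M_\epsilon$. Then all Taylor coefficients in $\epsilon$ of $y$ and $g(y)$ are algebraic over $F(y_0)$, where $y_0=y(w,0)$.*

*Proof.* Put $k=\mathcal M_w$ and $k_0=F(y_0)$. Let $(\theta_i)$ be a transcendence basis of $k/k_0$, and let $\delta_i=\partial/\partial\theta_i$ be the dual $k_0$-derivations of $k$. Regard germs in $(w,\epsilon)$ as elements of $k((\epsilon))$, and extend each $\delta_i$ coefficientwise. The extended derivations vanish on the field $C=k_0\mathcal M_\epsilon$.

Let $h$ be a polynomial in $x,g(x),g'(x),\dots$. The series $h(y)=\sum_jh^{(j)}(y_0)(y-y_0)^j/j!$ converges $\epsilon$-adically, and $y_0$ and all $h^{(j)}(y_0)$ lie in $k_0$. Therefore

$$\delta_i\,h(y)=h'(y)\,\delta_iy .\tag{6}$$

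By hypothesis, $y$ and $g(y)$ are algebraic over $C(\theta_1,\dots,\theta_n)$ for finitely many basis elements. The $C$-derivations of $C(\theta_1,\dots,\theta_n,y,g(y))$ are thus linear combinations of $\delta_1,\dots,\delta_n$. By (6), any such derivation that kills $y$ also kills $g(y)$. Hence $y$ and $g(y)$ are algebraically dependent over $C$. That is,

$$\sum_j\gamma_jh_j(y)=0$$

for distinct monomials $h_j$ in $x$ and $g(x)$, with coefficients $\gamma_j\in C$ not all zero.

Suppose $\delta_iy\ne0$ for some $i$. Applying $(\delta_iy)^{-1}\delta_i$ repeatedly and using (6) gives $\sum_j\gamma_jh_j^{(l)}(y)=0$ for all $l\ge0$. So the Wronskian of the $h_j$ vanishes identically when composed with $y$. This Wronskian is a nonzero holomorphic function, because $g$ is not algebraic. Thus $y$ is constant, contradicting $\delta_iy\neq0$.

Consequently $\delta_iy=\delta_ig(y)=0$ for all $i$. Every Taylor coefficient is then killed by all the $\delta_i$, and so is algebraic over $k_0$. ∎

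The next lemma is the central rigidity statement: if a composition of two kernels fixes one point, it fixes every point.

**Lemma 2.** *Suppose $f$ does not have polynomial type. Let $u,\tilde u$ be kernels at $x_0$ and put $y(s,x)=\tilde u(s,u(s,x))$. If $y(s,x_0)\equiv x_0$, then $y(s,x)\equiv x$.*

*Proof. Case 1: $g$ is not algebraic.* Expand $\tilde u$ and $g(\tilde u)$ as in (5), with the $b_i$ chosen among their Taylor coefficients in $s$. Lemma 1, applied to $\tilde u$ with $(w,\epsilon)=(x,s)$, shows that each $b_i$ is algebraic over $F(x)$. Substituting $u$ for $x$ is an embedding of fields, so $b_i(u)$ is algebraic over $F(u)$.

The field $\mathcal M_s\mathcal M_x$ contains $u$ and $g(u)$ and is closed under $\partial_x$. Since $g^{(j)}(u)=(u_x^{-1}\partial_x)^jg(u)$, it contains $F(u)$. It follows that

$$y=\sum_ia_i(s)b_i(u)\qquad\text{and}\qquad g(y)=\sum_ic_i(s)b_i(u)$$

are algebraic over $\mathcal M_s\mathcal M_x$.

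Now apply Lemma 1 to $y$ with the roles of the variables exchanged, $(w,\epsilon)=(s,x-x_0)$. Here $y_0\equiv x_0$, so $F(y_0)=\mathbb C$. All Taylor coefficients of $y$ in $x-x_0$ are therefore constants. Hence $y(s,x)=y(0,x)=x$.

*Case 2: $g$ is algebraic.* Let $Z$ be the normalization of the irreducible complex affine curve containing the graph of $g$. The map $x\mapsto(x,g(x))$ lifts to a holomorphic map $\ell$ from a complex neighborhood of $J$ into $Z$.

First, $Z\not\cong\mathbb C$. Otherwise complex conjugation would lift to an antiholomorphic involution of $\mathbb C$ fixing $\ell(J)$ pointwise. Such an involution is a reflection in a line, so after an affine change $\ell$ would be real on $J$. It would then be a polynomial coordinate.

We claim that if a kernel $u$ depends on $s$, then $Z\cong\mathbb C^*$ and, under this identification,

$$\ell(u(s,x))=c(s)\,\ell(x).\tag{7}$$

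Choose finitely generated $\mathbb C$-algebras $R_1\subset\mathcal M_s$ and $R_2\subset\mathcal M_x$ containing the factors in (5). After localizing, they are the coordinate rings of smooth irreducible varieties $V_1,V_2$. The ring $R_1\otimes R_2$ embeds in the meromorphic germs in $(s,x)$ and is integrally closed. For each regular function $h$ on $Z$, the germ $h(\ell(u))$ is rational in $(u,g(u))$ and integral over $\mathbb C[u,g(u)]$. It therefore lies in $R_1\otimes R_2$, and we obtain a morphism $V_1\times V_2\to Z$.

Since $u$ depends on both variables, there is a point at which both partial maps $V_i\to Z$ are nonconstant. A nonconstant morphism to a smooth curve induces a map of fundamental groups with image of finite index. (Restrict to a curve in the source, and delete finitely many points to get a finite covering.) The two images in $\pi_1(Z)$ commute elementwise, so their intersection is an abelian subgroup of finite index. But $\pi_1(Z)$ is free of rank $2\gamma+n-1$, where $\gamma$ is the genus and $n\ge1$ is the number of punctures. Hence this rank is at most one, and $Z\cong\mathbb C^*$.

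Now $\ell(u)$ is a unit on $V_1\times V_2$. By Rosenlicht's theorem [18], a unit on a product of irreducible varieties is a product of units on the factors. Together with $u(0,x)=x$, this gives (7).

If neither $u$ nor $\tilde u$ depends on $s$, there is nothing to prove. Otherwise (7) gives $\ell(y)=\tilde c(s)c(s)\ell(x)$. Setting $x=x_0$ shows that $\tilde cc\equiv1$, so $y\equiv x$. ∎

**Lemma 3.** *Suppose $f$ does not have polynomial type.*

*(a) If $u,\tilde u$ are kernels at $x_0$ and $\tilde u_s(0,x_0)\ne0$, then $u_s(0,\cdot)$ is a constant multiple of $\tilde u_s(0,\cdot)$. In particular, two exponential coordinates on the same interval differ by an affine map.*

*(b) Let $u:(-\epsilon,\epsilon)\times J_0\to J$ be real analytic, with $u(0,x)=x$ and $X=u_s(0,\cdot)\not\equiv0$. Suppose the functions $u(s,\cdot)$ and $g(u(s,\cdot))$ span a finite-dimensional space. Then $X$ has no zeros, and $t=\int dx/X$ is an exponential coordinate on $J_0$. On each compact subinterval, $t(u(s,x))=t(x)+\tau(s)$ for small $s$.*

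*Proof.* (a) The implicit function theorem gives $\sigma(s)$ with $\sigma(0)=0$ and $\tilde u(\sigma(s),u(s,x_0))=x_0$. Since $\tilde u(\sigma(s),x)$ is a kernel, Lemma 2 gives $\tilde u(\sigma(s),u(s,x))=x$. Differentiating at $s=0$ yields $u_s(0,x)=-\sigma'(0)\tilde u_s(0,x)$. For the second assertion, note that an exponential coordinate defines the kernel $A(t(x)+s)$, whose $s$-derivative at $0$ is $1/t'(x)$.

(b) Choose $x_0$ with $X(x_0)\ne0$, and let $J_1\ni x_0$ be any open interval with compact closure in $J_0$. For small fixed $s$, the map $(\sigma,x)\mapsto u(s+\sigma,u(s,\cdot)^{-1}(x))$ is a kernel at $x_0$. Part (a) and analytic continuation in $x$ give

$$u_s(s,x)=c(s)\,X(u(s,x)),\qquad x\in J_1,\tag{8}$$

where $c$ is analytic and $c(0)=1$.

If $X(x_1)=0$ for some $x_1\in J_1$, uniqueness for the differential equation (8) gives $u(s,x_1)\equiv x_1$. Lemma 2 at $x_1$, with $\tilde u=x$, then forces $u\equiv x$, a contradiction. So $X$ has no zeros, and (8) integrates to $t(u)=t(x)+\tau(s)$ with $\tau'=c$.

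Put $A=t^{-1}$ and $B=g\circ A$. Their small translates span a finite-dimensional space of functions on $t(J_1)$. This space contains all their derivatives, which are limits of difference quotients. So $A$ and $B$ solve linear differential equations with constant coefficients, and are exponential polynomials. ∎

We now prove the theorem.

*Proof of Theorem 1.* For the existence statements, take $I$ inside the domain of the coordinate and take $S$ small. In case (a) let $T_s=A(t+\sum_{i=1}^ms_it^{i-1})$, and in case (b) let $T_s=A(t+s)$. All the functions $T_s$ and $g\circ T_s$ lie in one finite-dimensional space. The expectations of a basis of that space determine $H_{\mathcal T}$.

For the converse statements, suppose that $f$ does not have polynomial type and that $H_{\mathcal T}$ has a closed form. Shrink $S$ and $I'$ so that, for all $s\in S$, the functions $\partial_{s_i}u(s,\cdot)$ are independent and $T_s$ is a diffeomorphism of $I'$ onto an interval containing $x_*$.

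*Step 1: a smooth maximizer.* We use inputs on the sample space $I$, with $\phi(x)=x$ and Lebesgue densities $z=(q,p)\in L^\infty(I)^2$ bounded away from zero. Put

$$\langle(a,b),z\rangle=\int_I(aq-bp)\,dx,\qquad U(s)=(T_s,\,g\circ T_s).$$

Since $g'-1$ changes sign on $I$, there is an input $z_0=(g'p_0,p_0)$. At $z_0$, the function $s\mapsto\langle U(s),z\rangle$ has a critical point at $s=0$. Its Hessian there has entries $-\int g''\,\partial_{s_i}u\,\partial_{s_j}u\,p_0$ and is negative definite. The implicit function theorem gives a critical point $s^*(z)$, analytic for $z$ near $z_0$. It is the maximizer on a fixed small ball $S_0$, on which the function is strictly concave.

It is also the maximizer over all of $\mathcal T$ when $z$ is close enough to $z_0$. To see this, write $r=q/p$. The difference between $D_f$ and the objective at $T$ is

$$\int_I\big[f(r)+f^*(T)-rT\big]\,p\,dx .$$

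The bracket is nonnegative. For $r$ in a compact subset of $(0,\infty)$, it is bounded below by a positive constant wherever $|T-f'(r)|\ge\epsilon$. So if $z_n\to z_0$ and $T^{(n)}\in\mathcal T$ does at least as well as the identity at $z_n$, then $T^{(n)}$ converges to the identity in measure. By condition 3 of Definition 2, eventually $T^{(n)}=T_{s_n}$ with $s_n\in S_0$.

Thus $H_{\mathcal T}(z)=\langle U(s^*(z)),z\rangle$ near $z_0$. Let $\Gamma(z)$ be minus the Hessian in $s$ at $s^*(z)$. Differentiation gives

$$ds^*(h)=\Gamma^{-1}\langle\nabla U,h\rangle,\qquad d^2H_{\mathcal T}(h,h)=\langle\nabla U,h\rangle^{\top}\Gamma^{-1}\langle\nabla U,h\rangle .\tag{9}$$

For a finite-dimensional subspace $W\subset L^\infty(I)^2$, let $W^\perp$ be its annihilator under the pairing, and put

$$K(W,s)=\{v\in\mathbb R^m:v\cdot\nabla U(s)\in W\}.$$

Since $W^{\perp\perp}=W$, the vectors $\langle\nabla U,h\rangle$ with $h\in W^\perp$ form the orthogonal complement of $K(W,s)$. As $\Gamma$ is positive definite,

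$$\mathbb R^m=ds^*(W^\perp)\oplus K(W,s^*(z)).\tag{10}$$

*Step 2: answering the queries.* Let $W_k$ be the span of $(1,0)$, $(0,1)$ and the first $k$ queries. The normalized pairs consistent with the first $k$ answers form a closed affine space with direction $W_k^\perp$. We maintain a nonempty relatively open subset $\mathcal O_k$ of this space, consisting of inputs near $z_0$, on which $\dim K(W_k,s^*(z))$ has a constant value $\kappa_k$.

Initially $\kappa_0=0$. Indeed, $v\cdot\nabla U=(w,g'(T_s)w)$ with $w=v\cdot\nabla_su$, and both components are constant only if $w=0$.

Given query $k+1$, the function $\dim K(W_{k+1},s^*(z))$ is upper semicontinuous on $\mathcal O_k$. It therefore takes its minimum value $\kappa_{k+1}\in\{\kappa_k,\kappa_k+1\}$ on a nonempty open set $\mathcal O_k'\subset\mathcal O_k$. Answer the query according to a point of $\mathcal O_k'$. Let $\mathcal O_{k+1}$ be a ball about this point in the new affine space, with radius below $2^{-k}$ and closure inside $\mathcal O_k'$.

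The procedure must stop, since otherwise the sets $\mathcal O_k$ would have a common point on which it runs forever. If it stops after $n$ queries, then $H_{\mathcal T}$ is constant on $\mathcal O_n$. By (9), $ds^*(W_n^\perp)=0$, and so $\kappa_n=m$ by (10). Thus $\kappa_k$ increases exactly $m$ times.

*Step 3: there is at most one increase.* Suppose $\kappa_{k+1}=\kappa_k+1$, and fix any $z\in\mathcal O_k'$. Restrict $s^*$ to a small finite-dimensional slice of $\mathcal O'_k$ through $z$, complementary to the kernel of $ds^*$. Its image is an analytic submanifold $M\subset S$. By (10) and the constancy of dimensions, the tangent space of $M$ at each $s$ is complementary to $K(W_k,s)$. It therefore meets $K(W_{k+1},s)$ in a line, which varies analytically with $s\in M$.

Let $s(\lambda)$ be a regular integral curve of this line field with $s(0)=s^*(z)$. Then

$$\frac{d}{d\lambda}U(s(\lambda))\in W_{k+1},\tag{11}$$

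so the pairs $U(s(\lambda))$ span a finite-dimensional space. Lemma 3(b) applies to $T_{s(\lambda)}\circ T_{s(0)}^{-1}$ and gives an exponential coordinate $t$ near $x_*$. Since $m\ge1$, at least one increase occurs, and part (c) follows.

By Lemma 3(a), $t$ is unique up to affine maps. So the subspace

$$\Lambda(s)=\big\{v:\ (v\cdot\nabla_su(s,\cdot))\circ T_s^{-1}\text{ is a constant multiple of }1/t'\text{ near }x_*\big\}$$

does not depend on $k$. It has dimension at most one, because the analytic functions $\partial_{s_i}u(s,\cdot)$ are independent. By Lemma 3(b), $\Lambda(s^*(z))$ is the line found above. Hence, for every $z\in\mathcal O'_k$ and $s=s^*(z)$,

$$\Lambda(s)\not\subset K(W_k,s),\qquad\Lambda(s)\subset K(W_{k+1},s).$$

The spaces $W_k$ increase and the sets $\mathcal O'_k$ decrease, so this can hold for only one $k$. Therefore $m=1$.

At the single increase, $M$ is open in $S$. By (11) and analyticity, the pairs $U(s)$, $s\in S$, span a finite-dimensional space. Lemma 3(b), applied to $u$, now gives (3). ∎

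**Remark 2.** The derivation of (11) does not use the type of $f$. So for every $f$, a one-parameter analytic family with a closed form has finite rank. Applied to shifts, this shows that the representation of [5], [6] can have a closed form only if $f^*$ is itself an exponential polynomial on $J$. This makes precise the observation in [7].

## Appendix A. Types of the Standard Divergences

The graph of $g$ is the curve $r\mapsto(f'(r),\,rf'(r)-f(r))$. The coordinates in Corollary 1 are $t=\log r$ in the first four rows, $t=\arctan r$ for the perimeter divergence, and $t=(r-1)/(r+1)$ for Le Cam. If $\alpha=j/k$ with integers $j$ and $k>0$, then $r^{1/k}$ is a polynomial coordinate when $\alpha>1$, and $r^{-1/k}$ is one when $\alpha<0$.

To exclude the other cases, suppose that (2) holds with polynomials $A,B$. Then $r=B'/A'$ is a nonconstant rational function.

- For KL, reverse KL and Jeffreys, $\log r$ would also be rational, which is impossible.
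- For the $\alpha$-divergence, put $B_0=B-1/(\alpha(\alpha-1))$. Then $B_0'/B_0=\frac{\alpha}{\alpha-1}A'/A$, so $\alpha/(\alpha-1)=\deg B/\deg A$. This is a positive rational number only when $\alpha\in\mathbb Q\setminus[0,1]$.
- For the perimeter divergence, $A^2+(B-\sqrt2)^2=1$ has no nonconstant real polynomial solution.

For Jensen–Shannon, the graph satisfies $e^x+e^{-g(x)}=2$. An exponential coordinate on any interval would give entire functions $A,B$ with $e^A+e^{-B}=2$. Then $e^A$ omits the values $0$ and $2$, so it is constant by Picard's theorem. This contradicts (2). ∎

## Appendix B. Proof of Theorem 2

We keep the inputs $z=(q,p)$ and the pairing from Step 1 of Section IV.

**Lemma 4.** *Let $H$ be valid, and let $W$ be a finite-dimensional space containing $(1,0)$ and $(0,1)$. Suppose $H(z)=D_f(z)$, and $H$ is constant near $z$ on $z+W^\perp$. Then $(f'(r),g(f'(r)))\in W$, where $r=q/p$.*

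*Proof.* The function $D_f=\int pf(q/p)\,dx$ has a local minimum at $z$ on $z+W^\perp$. Its derivative there is $h\mapsto\langle(f'(r),g(f'(r))),h\rangle$. This vanishes on $W^\perp$, and $W^{\perp\perp}=W$. ∎

We also use the following fact. The common zero set of any collection of real-analytic functions on a manifold is a countable union of connected analytic submanifolds. To prove it, work in a connected chart. Either all the functions vanish identically, or some function $h$ does not. In the second case, the zeros of $h$ lie in the countably many hypersurfaces $\{\partial^\beta h=0,\ d\partial^\beta h\ne0\}$, and induction on the dimension applies. A related enlargement of a finite-rank set to an analytic one appears in [19, Lemma A.1].

*Proof of Theorem 2.* For each $T\in\mathcal C$ there is an input with $q=g'(T)p$, because $g'(T)-1$ changes sign. By Lemma 4, there is therefore a finite-dimensional $V\subset C(I)$ containing $T$ and $g\circ T$ for all $T\in\mathcal E(H)$.

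Inside the open set $\{(T,G)\in V^2:T(I)\subset J\}$, the equations $G(x)=g(T(x))$, $x\in I$, are analytic. So their solution set is a countable union of connected analytic manifolds $M$. We may take each $M$ to have compact closure in that open set, and we identify its points with their first components $T$.

Fix $M$. The set of $\xi\in V^*$ with $\xi(T)\in J$ for all $T\in\overline M$ is open. Inside it, the equations

$$\xi(g\circ T)=g(\xi(T)),\qquad T\in M,$$

define a countable union of connected analytic manifolds $N$. This union contains every evaluation functional $T\mapsto T(x)$. On each $M\times N$, the function $u(T,\xi)=\xi(T)$ is analytic, and both $u$ and $g(u)$ are finite sums of products.

Restrict $u$ to a product of analytic arcs in $M$ and $N$. Either the restriction depends on at most one variable, or both partial derivatives are nonzero at some point. In the second case we may reparameterize the arcs locally so that $u(0,x)=x$. Lemma 3(b) then gives an exponential coordinate in which $u$ is locally a sum of functions of one variable.

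Under hypothesis (a), this coordinate is an affine function of $t$ by Lemma 3(a). By analyticity, the mixed derivative of $t(u)$ vanishes on every product of arcs. Under hypothesis (b), the second case cannot occur, so the mixed derivatives of both $u$ and $u^2$ vanish. Take $h=t$ in (a), and $h(x)=x$ or $h(x)=x^2$ in (b). Then $h(u)$ is the sum of a function on $M$ and a function on $N$.

It follows that, for $T_1,T_2\in M$, the continuous function $h\circ T_1-h\circ T_2$ takes at most one value for each $N$. It has countable range on a connected space, so it is constant. This proves (a).

In (b), both $T_1-T_2$ and $T_1^2-T_2^2$ are constant. So either $T_1=T_2$ or both are constant functions. Each $M$ therefore contains at most one element of $\mathcal C$. ∎

## Appendix C. Proof of Theorem 3

Put $\rho=\log g'$ and $r_{\eta,\nu}=e^{\eta\rho-\nu}$. A *state* is a triple $(\eta,\nu,p)$ for which $(r_{\eta,\nu}p,p)$ is an input as in Section IV. For a finite-dimensional space $V\subset L^\infty(I)$ containing the constants, call $\eta$ *generic for* $V$ if $V\cap e^{\eta\rho}V=\{0\}$.

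*Generic values are dense.* Let $v_1,\dots,v_n$ be an $L^2$-orthonormal basis of $V$. For $\zeta\in\mathbb C$, consider the $2n$ functions $v_j$ and $e^{\zeta\rho}v_j$. Since $\rho$ is a diffeomorphism, the Riemann–Lebesgue lemma shows that their Gram matrix tends to the identity as $\zeta\to\infty$ along the imaginary axis. So they are independent at some $\zeta_0$. Pair them with a fixed system dual to their values at $\zeta_0$. The resulting determinant is a nonzero entire function of $\zeta$, and every nongeneric $\eta$ is one of its isolated zeros.

*A generic state can be moved.* Let $(\eta,\nu,p)$ be a state with $\eta$ generic for $V$. For $(\eta',\nu')$ near $(\eta,\nu)$ there is a state $(\eta',\nu',p')$ with

$$\int vp'=\int vp,\qquad\int v\,r_{\eta',\nu'}p'=\int v\,r_{\eta,\nu}p\qquad(v\in V).\tag{12}$$

To find it, take $p'-p$ in the span of the functions $v_j$ and $r_{\eta',\nu'}v_j$. Their Gram matrix is invertible and continuous in $(\eta',\nu')$. Hence $p'\to p$ uniformly as $(\eta',\nu')\to(\eta,\nu)$.

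Now run the procedure for $H$, starting from the state $(1,0,p_0)$ and the space $V_0$ of constants. Given the next query $(a,b)$, put $V_{k+1}=V_k+\operatorname{span}\{a,b\}$. Use (12), with $V=V_k$, to move to a state whose exponent is generic for $V_{k+1}$. This preserves all earlier answers. Then answer the query from the new state. Choose the sizes of the moves to have sum less than $\frac12\min(\epsilon,\operatorname{ess\,inf}p_0)$.

If the procedure never stopped, the states would converge to an input on which it runs forever. So it stops, with some space $V$ and some state $(\eta,\nu,p)$ in which $\eta$ is generic for $V$. For each $\nu'$ near $\nu$, (12) supplies a state $(\eta,\nu',p')$ giving the same answers.

Suppose $H=D_f$ at all these states. Lemma 4, with $W=V\times V$, gives

$$f'(r_{\eta,\nu'})\in V,\qquad g(f'(r_{\eta,\nu'}))\in V$$

for all $\nu'$ near $\nu$. Differentiate in $\nu'$ and write $r=r_{\eta,\nu}$. We obtain $rf''(r)\in V$ and $r^2f''(r)\in V$. Thus $r^2f''(r)$ is a nonzero element of $V\cap e^{\eta\rho}V$, contradicting genericity. So $H<D_f$ at one of these states. ∎
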